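# LOWER BOUNDS FOR MIN-MAX SUM CLUSTERING OF RANDOM POINTS ON A LINE

Claude

*Autonomous unpublished manuscript*

Points on a line are to be split into $k$ clusters so that the largest within-cluster sum of distances is as small as possible. Frieze left the complexity of this problem open in 1980. We show that it is strongly NP-hard. Unless NP = RP, it stays hard when the $n$ points are independent and uniform in a region $D$, where $D$ is a finite union of intervals given with the input. For such random points, coming within a factor $1+\varepsilon$ of the optimum takes time $n^{\Omega(1/\varepsilon)}$ under the randomised exponential time hypothesis. This exponent is nearly best possible: time $n^{O(\varepsilon^{-1}\log(\varepsilon^{-1}\log n))}$ suffices for every set of points on a line.

## 1. Introduction

For a finite set $C$ of points let $z(C)$ be the sum of the distances between its unordered pairs. The last of four clustering problems analysed by Frieze [5] is the following.

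**Problem 4.** Given $k$ and a set $X$ of $n$ points of $R^m$, find a partition $X_1,\dots,X_k$ of $X$ whose *value* $\max_j z(X_j)$ is least.

Frieze takes the points to be independent and uniform in a compact region $D$. His lower bounds on the optimum $z_4^*$ hold for every $D$. His algorithm requires $D$ to be a hypercube and $k$ to grow slowly. It runs in time $O(n^{p(\varepsilon)})$ and comes within a factor $1+\varepsilon$ of $z_4^*$ with high probability. He notes that for $m=1$ his other three problems can be solved in polynomial time, and leaves problem 4 undecided.

We ask how good an algorithm can be if it is to serve for all $k$ and for general regions. We take $m=1$ throughout, and let $D$ be a finite union of intervals which is part of the input. Theorem 4.1 gives three lower bounds.

(a) Problem 4 is strongly NP-hard.

(b) Unless NP = RP, no polynomial algorithm solves it for uniform random points in every such $D$. This holds even if relative error $1/n$ and success probability $1/n$ are accepted.

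(c) Under the randomised exponential time hypothesis, an approximation scheme for such random points must have $p(\varepsilon)=\Omega(1/\varepsilon)$.

Theorem 5.1 shows that (c) cannot be raised by more than a factor $O(\log(\varepsilon^{-1}\log n))$, even for worst-case points. Our hard regions vary with $n$, and $k$ grows as a power of $n$. We claim no hardness for a fixed region. We also leave open whether the factor $\log\log n$ in Theorem 5.1 can be removed.

The closest earlier work that we know is that of Ahmadian et al. [1] on minimum-load facility location, where a cluster pays the sum of its distances to a facility. On a line they prove worst-case strong NP-hardness and give a polynomial approximation scheme. Section 3 uses an assignment problem of their kind, and Section 5 shares their idea of a dynamic program over intervals with vectors of surpluses and deficits. Minimising $z(X_1)+z(X_2)$ on a line takes polynomial time [8]. For worst-case hardness of the centre and diameter problems in the plane see [3].

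The difficulty with random points is that sampling changes the number of points at a location by about its square root, so a reduction cannot rely on exact counts. We let large groups of clusters carry real-valued flows, which tolerate this noise. Discrete choices are made by a few spare clusters, each of which takes a whole clump of points. The noise can grow geometrically along the line, so the flow network has to be shallow.

## 2. Analysis of a flow problem

**Notation.** A *layered network* with parameters $(h,q,c,W)$ has layers $0,\dots,h-1$ and rows $0,\dots,q-1$, with $c$ *places* in each row. Its vertices are some of the pairs (layer, place). There are no loops or parallel arcs, and arcs are of two kinds. A *cross* arc joins vertices of one layer whose rows differ by at most 1. A *long* arc joins the same place in consecutive layers, in either direction.

Arc $e$ has an integer capacity $c_e\in[1,W]$. Vertex $v$ has an integer demand $d_v$, and $\sum d_v=0$. Some long arcs are called *switches*. We require that

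- $d_v$ is at most the capacity entering $v$, and $-d_v$ is at most the capacity leaving $v$;
- the ends of a switch $e$ have demand 0 and meet no other long arc, and the capacity leaving its head is at least $c_e$.

A *flow* consists of integers $f_e\in[0,c_e]$, with $f_e\in\{0,c_e\}$ on switches, such that inflow minus outflow is $d_v$ at every $v$.

Such all-or-nothing flows are studied in [2]. The packing of constraints into digits used below is standard; see for example [4].

**Lemma 2.1.** *From a 3-CNF formula of size $N$ one can construct layered networks which have a flow if and only if the formula is satisfiable, with either of these sets of parameters:*

(i) $h=2$, $q=1$, $c=O(N)$, $W=O(N)$;

(ii) *any prescribed $q$, and* $h=O(N/q+q^4)$, $c=13$, $W\le q2^{O(1+N/q)}$.

*The construction takes time polynomial in $N$ and $q$.*

**Proof.** After the usual linear increase in size, each variable occurs at most three times. We form an exact cover problem whose elements are the variables, the clauses and the occurrences. For each variable and truth value, take the set consisting of the variable and the occurrences made false. For each clause and non-empty set of its occurrences, take the set consisting of the clause and those occurrences. An exact cover exists just when the formula is satisfiable. There are $O(N)$ sets and elements, each set has at most 4 elements, and each element lies in between 1 and 7 sets.

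Divide the elements into groups, and give the elements of each group the values $1,8,8^2,\dots$. Let $B_i$ be the total value of group $i$, and $A_{ji}$ the value of the part of set $j$ in group $i$. As no carries occur, exact covers are the 0–1 solutions of
$$\sum_j A_{ji}x_j=B_i\quad\text{for all }i. \tag{2.1}$$

Put $W=\sum B_i$. Take a source $o$ of demand $-W$ and sinks $o_i$ of demand $B_i$. For set $j$ take an arc $ou_j$ of capacity $W$, a switch $u_jv_j$ of capacity $\sum_iA_{ji}$, and arcs $v_jo_i$ of capacity $A_{ji}$ whenever this is positive. A switch which carries flow saturates all arcs leaving $v_j$. Hence flows correspond to solutions of (2.1).

For (i) use groups of one element. Put $o$ and the $u_j$ in layer 0, and the other vertices in layer 1.

For (ii) use $q$ groups of nearly equal size. We replace $o$ by a tree directed away from its root, and each $o_i$ by a tree directed towards its root. The roots keep the demands and the tree arcs have capacity $W$, so the existence of a flow is unaffected. Each tree has a *trunk* of long arcs through all the layers, with the root in the last layer. The sinks have their trunks in different rows, and the source has its trunk in row 0.

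The *type* of a set is the collection of groups that it meets. There are at most $q^4$ types. Sort the sets by type and give each row $O(1+N/q)$ consecutive sets. A *run* is a maximal sequence of sets of one type within one row, so there are at most $q^4+q$ runs. Put the switches of the $p$th sets of all rows in one pair of consecutive layers. Follow this pair by one extra layer for each run that ends there.

Each run receives at most five paths of long arcs in its row, one for the source and one for each group in its type. They extend from its first layer to its extra layer, and its vertices $u_j,v_j$ are attached to them by cross arcs. In the extra layer each of these paths is joined to its trunk by a path of cross arcs, with at most one new vertex in each row. A row therefore needs 2 places for trunks, 1 for switches, 5 for the long paths and 5 for the cross paths. Both networks satisfy the two requirements above. □

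## 3. Analysis of an assignment problem

Fix one of these networks. We represent it by jobs and machines on the line.

**Notation.** Let $\Gamma=3^hqcW$ and $\lambda=\Gamma^A$, where $A$ is a large absolute integer, chosen last. We write $O^*(x)$ for a quantity of absolute value at most $\Gamma^Cx$, where $C$ is an absolute constant independent of $A$.

Give place $j\in\{0,\dots,c-1\}$ of row $r$ the *name* $\nu=j+c(r\bmod 2)$. Put
$$\beta=6c,\qquad H=4\beta^6q,\qquad P=30H,\qquad T=3P.$$
A vertex $v$ with layer $t$, row $r$ and name $\nu$ gives two *sites* $v_0,v_1$. Site $v_\sigma$ has the *label*
$$a=\sigma+4(\nu+\beta\nu^2+\beta^3\nu^3)+4\beta^6r<H.$$
The sum of three labels determines the sum of the $\sigma$'s, the sum of the rows, and the first three power sums of the names. It therefore determines the multiset of names.

A job at $v_\sigma$ has position $2Pt+3a$ and *weight* $3^t\pi(v_\sigma)$, where
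$$\pi(v_\sigma)=3q^2(4H+a)-r^2,\qquad 12q^2H\le\pi(v_\sigma)<15q^2H.$$
A machine of type $(t,b)$, where $0\le b<3H$ is an integer, has position $(2t-1)P+b$. A *bundle* is a collection of jobs, described by their sites. Its *load* on a machine is the sum of their distances from the machine.

Each machine will have two *proper* bundles, of one of the following forms.

- For a cross arc $uv$ in layer $t$, the bundles are $\{u_0,u_1,v_0\}$ and $\{u_0,u_0,v_1\}$. The type is $(t,b)$, where $b$ is their common sum of labels.
- For a long arc $uv$ between layers $t$ and $t+1$, the bundles are $[u_\sigma]$ and $[v_\sigma]$. Here $[w]$ means three jobs at $w$ if $w$ is in layer $t$, and one job at $w$ if it is in layer $t+1$. The type is $(t,3a)$, where $a$ is the common label.

**Lemma 3.1.** *The two proper bundles of a machine have load $T$ and equal weight. Every other bundle of load at most $T$ is lighter by at least 1.*

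**Proof.** Let the type be $(t,b)$. Three jobs in layer $t$ have load $T+3(a_1+a_2+a_3-b)$. One job in layer $t+1$ has load $T+3a-b$, and weighs as much as three jobs with the same label in layer $t$. The first assertion follows, and the common weight is at least $36q^2H3^t$.

The distance to a job in layer $t'$ is within $P/10$ of $|2(t'-t)+1|P$. So a bundle of load at most $T$ is either a single job in layer $t+1$ or $t-2$, or at most three jobs in layers $t-1$ and $t$. Unless it is one job in layer $t+1$ or three in layer $t$, its weight is at most $\frac73\cdot15q^2H3^t=35q^2H3^t$.

In the remaining cases regard the bundle as three labels, counting a job in layer $t+1$ three times. Then $\sum a_i\le b$, and the weight is
$$3^t\Bigl(36q^2H+3q^2\sum a_i-\sum r_i^2\Bigr).$$
A sum of three squared rows is less than $3q^2$, so the bundle is lighter if $\sum a_i<b$.

If $\sum a_i=b$, its rows have the same sum as those of a proper bundle. The latter differ by at most 1, so they form the unique multiset with this sum that minimises $\sum r_i^2$. Thus the bundle is lighter unless it has the same rows. In that case the names identify the places, and the sum of the $\sigma$'s leaves only the proper bundles. All weights are integers. □

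We call the weight of a proper bundle the weight of the machine.

Put $U_t=\lambda^{12}3^{-t}$. An *amount* $x$ at a site in layer $t$ means $xU_t$ jobs. Put $V=15q^2HW$, and for a switch $e=uv$ put
$$M_e=\lambda^{-1}\lfloor\lambda V/\pi(u_1)\rfloor\ge W.$$
For each arc $e=uv$, with $t$ as above, create these groups of machines.

| Arc | Number of machines | First bundle | Second bundle |
|---|---|---|---|
| cross | $c_eU_t$ | $\{u_0,u_1,v_0\}$ | $\{u_0,u_0,v_1\}$ |
| long | $c_eU_{t+1}$ | $[v_0]$ | $[u_0]$ |
| long, not a switch | $c_eU_{t+1}$ | $[u_1]$ | $[v_1]$ |
| switch | $(M_e-c_e)U_{t+1}$ | $[v_1]$ | $[u_1]$ |

Thus a long arc has two groups. The groups in the first two lines are the *main* groups. Let $k_0=O^*(\lambda^{12})$ be the number of machines and $k_1=O^*(1)$ the number of switches.

To define the jobs, take the first bundle of every machine, together with an amount $M_e$ at $u_1$ for every switch $e=uv$. Then, for every vertex $v$, add the amount $d_v$ at $v_1$ and subtract it at $v_0$.

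The two requirements on a layered network ensure that all amounts are non-negative, and that $u_1$ and $v_1$ each hold at least $M_e$ for every switch $e=uv$. At each of these two sites mark an amount $M_e$ of the jobs as a *clump*. The numbers of jobs in sites and clumps are multiples of $\lambda^{10}$.

Every clump has weight $V\lambda^{12}+O^*(\lambda^{11})$. The demands change the total weight by $3q^2\lambda^{12}\sum d_v=0$. Hence
$$\text{weight of all jobs}=\text{weight of all machines}+k_1V\lambda^{12}+O^*(\lambda^{11}). \tag{3.1}$$

**Lemma 3.2.** (i) *If the network has a flow, then $k_1$ clumps can be removed and the other jobs divided into proper bundles, one for each machine.*

(ii) *Suppose that some clumps are removed and that all but $O^*(\lambda^{11})$ machines choose proper bundles. Suppose also that at each site the number of jobs so used differs from the number present by $O^*(\lambda^{11})$. Then the network has a flow.*

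**Proof.** (i) In each group of arc $e=uv$, let a fraction $f_e/c_e$ of the machines take their second bundle and the rest their first. For a switch remove the clump at $u_1$ if $f_e=0$, and that at $v_1$ otherwise. Compared with $f_e=0$, the amount used rises by $f_e$ at $u_0$ and $v_1$, and falls by $f_e$ at $u_1$ and $v_0$. The flow equations therefore say that every job is used exactly once.

(ii) Let $f_e/c_e$ be the fraction of the main group of $e$ that chooses its second bundle. The count at $v_0$ gives the flow equation at $v$ with error $O^*(1/\lambda)$.

Let $v$ be the head of a switch $e$. The two bundles of a cross arc use equally many jobs from $v_0$ and $v_1$ together. Adding the counts at these sites therefore gives
$$f_e=\xi M_e-\theta(M_e-c_e)+O^*(1/\lambda),$$
where $\xi\in\{0,1\}$ records whether the clump at $v_1$ is removed, and $0\le\theta\le1$. As $0\le f_e\le c_e$, it follows that $f_e=\xi c_e+O^*(1/\lambda)$.

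Fix each switch at $\xi c_e$, delete it, and adjust the demands at its ends. By Gale's theorem [6] and integrality of network flows, integer demands with sum zero can be met by an integer flow if no vertex set has demand greater than the capacity entering it. The $f_e$ show that these inequalities hold with error $O^*(1/\lambda)<1$. Both sides are integers, so they hold exactly. □

## 4. Analysis of problem 4 for random points

**Notation.** An *atom* is a location on the line with a positive integer *size*. Put
$$s=\lambda^{21},\qquad \delta=\frac1{100k_0},\qquad k=k_0+k_1,\qquad Z=s(T+\tfrac12).$$
The $j$th machine gives an atom of size $s$, called its *core*, at distance $j\delta$ to its right. Each clump gives one atom at its site. The remaining jobs at a site, if any, are divided equally among $\lambda$ atoms at distances $i/(100\lambda)$ to its right, $i=1,\dots,\lambda$. Every size is at least $\lambda^9$.

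A multiset of points at the atoms is *typical* if each atom of size $x$ holds between $x-3x^{4/7}$ and $x$ of them. Points outside the cores are still called jobs.

**Lemma 4.1.** *If the network has a flow, every typical multiset has a partition into $k$ clusters of value at most $s(T+\frac14)$.*

**Proof.** Deleting points does not increase $z$, so assume that all atoms are filled. Apply Lemma 3.2(i). Each removed clump forms a cluster with $z=0$. Each core forms, with its bundle, a cluster with $z\le s(T+3/100)+3P$. □

**Lemma 4.2.** *If some typical multiset has a partition into $k$ clusters of value at most $Z$, the network has a flow.*

**Proof.** Suppose that a cluster has $g$ points in atoms which are at least $\eta$ apart, and that the largest number in one of these atoms is $g'$. Then
$$\eta\, g(g-g')\le2Z. \tag{4.1}$$

First apply this to the cores. With $E=2Z/(s\delta)+3\lambda^{12}=O^*(\lambda^{12})$ we have $g(g-g')\le sE$, and so $g\le s+E$. The cores hold at least $k_0(s-E)$ points. Summing over the clusters,
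$$\sum(s+E-g)\le k_1s+2kE=O^*(\lambda^{24}).$$
Put $\tau=1/(10T)$, and call a cluster *full* if $g'\ge(1-\tau)s$. If $g\ge(1-\tau/2)s$, then $g-g'\le2E$ and the cluster is full. So the number $F$ of clusters which are not full is $O^*(\lambda^3)$.

Each full cluster belongs to one core, and no core has two. Hence exactly $F-k_1$ cores have no full cluster. Consider such a core. A full cluster whose own core is at distance at least $i\delta$ contains at most $E/i$ of its points. The full clusters together therefore contain at most $2E(1+\ln k)<s/4$ of them. So we can choose a cluster which is not full and contains at least $s/(2F)$ of them.

No cluster is chosen for two cores, because $\delta(s/2F)^2\ge\lambda^{24}/\Gamma^{O(1)}>Z$. Each chosen cluster contains at most $2FZ/s$ jobs, so together they contain $O^*(\lambda^6)$. Exactly $k_1$ clusters are neither full nor chosen. Call them *spare*.

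In a full cluster, the distances from the core to the jobs sum to at most $(T+\frac12)/(1-\tau)<T+0.8$. There are thus at most three jobs. Each distance is within $1/100$ of the distance from machine to site. The load is an integer, so it is at most $T$ and Lemma 3.1 applies.

Now apply (4.1), with $\eta=1/(100\lambda)$, to the jobs of a spare cluster. All but $O^*(\lambda^{11})$ of them lie in one atom. Job atoms other than clumps have size $O^*(\lambda^{11})$. So the jobs of a spare cluster weigh at most $V\lambda^{12}+O^*(\lambda^{11})$.

A typical multiset lacks only $O^*(\lambda^8)$ of the jobs. By (3.1), our upper bounds for the weights of the full and spare clusters are therefore attained up to a total deficit $O^*(\lambda^{11})$. By Lemma 3.1, all but $O^*(\lambda^{11})$ machines have a full cluster whose jobs form a proper bundle. Also, the jobs of each spare cluster differ from some clump by $O^*(\lambda^{11})$ jobs, and these clumps are necessarily distinct. Lemma 3.2(ii) now gives a flow. □

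For an atom of size $x$ put $\mu=x-\lceil x^{4/7}\rceil$, and let $n$ be the sum of these numbers. Then $\lambda\le n\le\lambda^{34}$. Let $D$ be the union of the intervals $[p,p+\mu n^{-3}]$, where $p$ runs over the locations of the atoms. These intervals are disjoint.

**Lemma 4.3.** *Choose $n$ points independently and uniformly in $D$, and move each to the left end of its interval. This changes the value of every partition by at most 1. The resulting multiset is typical with probability at least $1-1/(2n)$.*

**Proof.** Every distance changes by at most $n^{-2}$. The number of points at an atom of size $x$ is binomial with mean $\mu$. By Chernoff's inequality it differs from $\mu$ by more than $x^{4/7}$ with probability at most $2\exp(-x^{1/7}/3)\le2e^{-\lambda/3}$. There are at most $n\le\lambda^{34}$ atoms. □

A *random instance* consists of $n$, $k$, a region $D\subset R$, and $n$ independent uniform points of $D$. Here $D$ is a union of at most $n$ intervals whose endpoints are rationals with $O(\log n)$ digits. Digits of the points are supplied as they are read.

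A possibly randomised algorithm *has accuracy $\varepsilon$* if, for every such $n,k,D$, it returns a partition of value at most $(1+\varepsilon)z_4^*$ with probability at least $1/n$.

The *randomised exponential time hypothesis* says that, for some $\eta>0$, no bounded-error algorithm decides 3-SAT with $N$ variables in time $O(2^{\eta N})$. By the sparsification lemma [7], one may equivalently let $N$ be the number of variables plus clauses.

**Theorem 4.1.** *Let $m=1$.*

(a) *Problem 4 is strongly NP-hard.*

(b) *Unless NP = RP, no polynomial algorithm has accuracy $1/n$ on random instances.*

(c) *Under the randomised exponential time hypothesis there is $\gamma>0$ such that, for every sufficiently small fixed $\varepsilon>0$, no algorithm with running time $O(n^{\gamma/\varepsilon})$ has accuracy $\varepsilon$ on random instances.*

**Proof.** For (a) use Lemma 2.1(i), so that $n=N^{O(1)}$. In each interval take the $\mu$ points $p+in^{-3}$, $1\le i\le\mu$. By Lemmas 4.1 and 4.2, the optimum is at most $s(T+\frac14)+1$ if the formula is satisfiable, and exceeds $Z-1$ otherwise. After translation and scaling, the points are distinct positive integers bounded by a polynomial in $N$.

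Next suppose that an algorithm has accuracy $1/(10T)$ for our $n,k,D$. Run it on $4n$ independent samples. Accept if, after moving the points as in Lemma 4.3, some sample is typical and the partition returned for it has value at most $Z$. By Lemma 4.2 we never accept an unsatisfiable formula. For a satisfiable formula each trial succeeds with probability at least $1/(2n)$, since
$$\Bigl(1+\frac1{10T}\Bigr)\bigl(s(T+\tfrac14)+1\bigr)+1\le Z.$$
As $n\ge10T$, Lemma 2.1(i) gives (b).

For (c) use Lemma 2.1(ii). Now $T$ is a constant multiple of $q$, so we can take $q=\Theta(1/\varepsilon)$ with $\varepsilon\le1/(10T)$. Then $n=2^{O(N/q+q^4)}$. For fixed $\varepsilon$ the whole test takes time
$$O\bigl(n^{\gamma/\varepsilon+O(1)}\bigr)=O\bigl(2^{C(\gamma+\varepsilon)N}\bigr),$$
where $C$ is absolute. This contradicts the hypothesis when $\gamma$ and $\varepsilon$ are small. □

## 5. Analysis of problem 4 for arbitrary points

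We now show that Theorem 4.1(c) is nearly sharp. The notation of Sections 2–4 is no longer in force, and logarithms are to base 2. Let $K=\Theta(1/\varepsilon)$ be a large power of 2. We may assume that $z_4^*>0$. We may also assume that $K\le n$, since otherwise exhaustive search is fast enough.

The optimum lies between $\Delta$ and $n^2\Delta$ for some distance $\Delta$ between points of $X$. By trying polynomially many values we may suppose that we know $Z$ with $z_4^*\le Z\le(1+1/K)z_4^*$. Shorten to $2Z$ all longer gaps between consecutive points. This does not affect sets with $z<2Z$. Scale so that $Z=n^4$, and move each point right by at most $n$ to make the points distinct integers. This changes each $z(C)$ by at most $Z/K$.

After translation, $X\subseteq\Omega=\{0,\dots,2^L-1\}$, where $2^L\ge4n^5$ and $L=O(\log n)$. There is a partition into at most $k$ non-empty sets $C_j$ with $z(C_j)\le(1+1/K)Z$. It suffices to find a partition of value $(1+O(1/K))Z$.

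**Notation.** Let $R$ be the least power of 2 with $R\ge40K^2L^2$. A *cell* of level $i$ is a set $Q=\{j2^i,\dots,(j+1)2^i-1\}\subseteq\Omega$. It is *near* $p$ if its distance from $p$ is at most $K|Q|$. At most $3K$ cells of each level are near a given point. Let $Q^*$ be the set of $p\in\Omega$ that $Q$ is near.

Vectors have integer entries indexed by cells, and $1_Q$ is a unit vector. Put $\chi_I=\sum_{x\in X\cap I}1_{\{x\}}$. Write $w\preceq v$ if $v-w$ is a sum of vectors of the forms $1_Q$ and $1_{Q'}-1_Q$ with $Q\subset Q'$. Equivalently, the negative units of $v-w$ can be matched to distinct positive units in cells containing them. This can be tested by bipartite matching.

A *pattern at $p$* is a vector $y\ge0$, supported on cells near $p$, such that
$$z(S_y)+\|y\|_1\sum_Qy(Q)(|Q|-1)\le(1+C/K)Z. \tag{5.1}$$
Here $S_y$ consists of $y(Q)$ copies of $\min Q$ for each $Q$, and $C$ is a large constant. Any set obtained by taking at most $y(Q)$ points from each $Q$ has $z$ at most the left side of (5.1). So it suffices to find at most $k$ patterns with $\chi_\Omega\preceq\sum y_j$.

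A vector is *short* if its entries have absolute value at most $Cn$, and the odd parts of its non-zero entries have at most $CKL\log R$ binary digits in all. On a given set of $O(KL)$ cells there are $2^{O(KL\log R)}$ short vectors: choose a sign, a power of 2 and a number of digits for each cell, and then the digits.

Call $C_j$ *large* if $|C_j|\ge K^2L$, and *small* otherwise. Let $p_j\in C_j$ be a median of $C_j$.

**Lemma 5.1.** *There are cells $Q(x)\ni x$ and short patterns $y_j=\sum_{x\in C_j}1_{Q(x)}+e_j$ at $p_j$, with $e_j\ge0$ and $\|y_j\|_1=O(|C_j|)$, having these properties.*

(i) *The patterns of the small clusters together use only $O(\log R)$ levels.*

(ii) *Let $C_j$ be large and $t_j=\max_{x\in C_j}|Q(x)|$. Then $y_j(Q)\le(K+1)(e_j(Q)+1)$ for all $Q$, and $y_j(Q)=0$ if $|Q|>t_j$. Moreover $e_j(Q)\ge1$ if $Q$ is near $p_j$ and $|Q|\le t_j/R$.*

**Proof.** Put $s=|C_j|$ and $b=\sum_{x\in C_j}|x-p_j|$. A median minimises the sum of distances, so $sb\le2z(C_j)\le4Z$.

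For a large cluster let $Q(x)$ be the smallest cell which contains $x$ and is near $p_j$. Either $|Q(x)|=1$ or $|Q(x)|\le2|x-p_j|/K$. Starting from $\sum1_{Q(x)}$, replace each entry $u$ by $u+\lfloor u/K\rfloor$. Add 1 for each cell near $p_j$ of size at most $t_j/R$. Then round each entry up to $1+\log K$ significant digits. The resulting $y_j$ is short and satisfies (ii).

The added ones number at most $3K(L+1)=O(s/K)$. Their greatest distances from $p_j$ sum to $O(K^2t_j/R)$, which is $O(b/K)$ if there are any. Thus $e_j$ has $O(s/K)$ units, whose greatest distances from $p_j$ sum to $O(b/K)$. The left side of (5.1) is therefore at most $z(C_j)+O(sb/K)$.

For a small cluster put $e_j=0$, and require in addition that $|Q(x)|\ge Z/(K^5L^2)$. The further error in (5.1) is $O(s^2Z/(K^5L^2))=O(Z/K)$. These cells have size at most $Z$, which gives (i). The entries are less than $R$, so $y_j$ is short. □

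For an interval $I\subseteq\Omega$ let $y_I$ and $e_I$ be the sums of $y_j$ and $e_j$ over $p_j\in I$. We omit the suffix $\Omega$. Put
$$\rho(Q)=\max_{Q'\supseteq Q}\frac{e(Q')|Q|}{|Q'|},\qquad N(Q)=\#\{j:C_j\text{ large},\ p_j\in Q^*,\ t_j\ge|Q|\}.$$
The next lemma finds cut points at which the spare room $\rho$ is not much less than $N$.

**Lemma 5.2.** *Every interval $I\subseteq\Omega$ with $|I|\ge2$ can be cut at an integer $a$ into two parts of size at most $\frac34|I|$, so that*
$$\sum_{Q\text{ near }a,\ |Q|\le|I|}\log^+\frac{N(Q)}{1+\rho(Q)}=O(KL\log R).$$

**Proof.** Let band $i$ consist of the cells with $R^i\le|Q|<R^{i+1}$. Each band gives $O(K\log R)$ terms, each $O(L)$, so a bounded number of bands may be ignored. Let $i_0$ be the largest integer with $R^{i_0+4}\le|I|$. We need only treat bands $0,\dots,i_0$. If $i_0<0$, cut in the middle.

Let $M_i(x)$ count the large clusters with $|p_j-x|\le R^{i+2}$ and $t_j\ge R^i$. Put $\phi_i(x)=\log((1+M_i(x))/R^i)\in[-L,L]$. If $Q$ is in band $i$ and near $a$, then
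$$|a-x|\le R^{i+2}/2\quad\text{implies}\quad N(Q)\le2^{\phi_i(x)}|Q|. \tag{5.2}$$

For $i\ge1$ there is an integer $x'$ within $R^{i+2}$ of $x$ such that at least $M_i(x)/R^4$ of the counted medians are within $R^{i-1}$ of $x'$. For $i=0$ put $x'=x$. If $Q$ is near $a$ and $|Q|\le R^{i-2}$, then
$$|a-x'|\le R^{i-1}\quad\text{implies}\quad 1+\rho(Q)\ge2^{\phi_i(x)}|Q|/R^3. \tag{5.3}$$
Indeed the cell $Q'\supset Q$ of size $R^{i-1}$ is near all those medians, so $e(Q')\ge M_i(x)/R^4$ by Lemma 5.1(ii).

Start with $x_0$ in the middle of $I$ and $\beta_0=-L$. While $i_r\ge0$, put $G_r=\max(1,\phi_{i_r}(x_r)-\beta_r)$, and let $x_{r+1}$ be the point $x'$ belonging to $x_r$ and $i_r$. There are two cases.

- If $\phi_i(x_{r+1})-\beta_r>2G_r$ for some $i\ge0$ with $i_r-3\le i\le i_r$, let $i_{r+1}$ be the largest such $i$ and put $\beta_{r+1}=\beta_r$.
- Otherwise call the step *successful*, and put $i_{r+1}=i_r-4$ and $\beta_{r+1}=\max(\beta_r,\phi_{i_r}(x_r))$.

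Let $a$ be the final point. An unsuccessful step more than doubles $G_r$, and $1\le G_r\le2L$. So at most $R/4$ steps have the same $i_r$, and
$$|a-x_r|\le R^{i_r+3}/2\quad\text{for all }r. \tag{5.4}$$
The case $r=0$ gives the required balance.

Let $Q$ be near $a$ and in band $i$, where $i_{r+1}<i\le i_r$. By (5.2) and (5.4) at $x_{r+1}$, we have $N(Q)\le2^{\beta_r+2G_r}|Q|$. By (5.3) and (5.4) for the earlier successful steps, $1+\rho(Q)\ge2^{\beta_r}|Q|/R^3$; this is trivial if $\beta_r=-L$. So the term for $Q$ is at most $2G_r+3\log R$.

The last step is successful, and at a successful step $G_r\le1+\beta_{r+1}-\beta_r$. By the doubling, $\sum G_r$ is at most twice the sum over successful steps, and so is $O(L)$. Each step accounts for at most four bands, and there are $O(L/\log R)$ bands. The result follows. □

Cut $\Omega$ repeatedly by Lemma 5.2. This gives a binary tree of intervals with at most $3L$ generations, whose leaves are single points. The *ends* of $[a,b)$ are $a$ and $b$.

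**Lemma 5.3.** *Each interval $I$ of the tree has a short vector $w_I$, supported on cells near its ends, such that $w_\Omega=0$ and*
$$w_I\preceq y_I-\chi_I\ \text{ for a leaf},\qquad w_I\preceq w_{I_1}+w_{I_2}\ \text{ if }I\text{ has children }I_1,I_2. \tag{5.5}$$

**Proof.** A *transfer* is a vector $1_Q-1_{Q'}$ with $Q\subseteq Q'$, regarded as located at $\min Q$. For each $x\in X$ make the transfer $1_{\{x\}}-1_{Q(x)}$. For each cell $Q$ make $\sigma(Q)=\lfloor\rho(Q)/(2L+2)\rfloor$ transfers $1_Q-1_{Q'}$, where $Q'$ attains $\rho(Q)$.

There are $L+1$ levels, so transfers of the second kind take at most $e(Q')/2$ from any $Q'$. Hence the sum $v$ of $y-\chi$ and all transfers satisfies
$$e(Q)/2+\sigma(Q)\le v(Q)\le2\rho(Q). \tag{5.6}$$

Let $\ell_I$ be the least power of 2 exceeding $|I|$. Let $v_I$ be $y_I-\chi_I$ plus the transfers located in $I$, with each $Q'$ replaced by the largest cell between $Q$ and $Q'$ of size at most $\max(|Q|,\ell_I)$. The $v_I$ satisfy (5.5).

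If $Q^*$ misses $I$, then $v_I(Q)=0$. If $Q^*\subseteq I$, then $v_I(Q)=v(Q)$. In the remaining case call $Q$ *open* for $I$. An open cell is near an end of $I$ at which a cut was made.

We put $w_I=v_I-d_I$, defining $d_I$ from the leaves upwards. If $Q$ is not open, let $d_I(Q)=v_I(Q)$. If $Q$ is open, put
$$\alpha=\begin{cases}\rho(Q)/R&\text{if }|Q|<\ell_I,\\ 0&\text{if }|Q|=\ell_I,\\ e_I(Q)/R&\text{if }|Q|>\ell_I,\end{cases}$$
and let $u$ be the largest power of 2 not exceeding $\max(1,\alpha)$. Obtain $d_I(Q)$ from $d_{I_1}(Q)+d_{I_2}(Q)$, or from 0 at a leaf, by adding the least non-negative integer which makes $w_I(Q)$ a multiple of $u$. This addition is at most $\lfloor\alpha\rfloor$.

In each generation at most $3K$ intervals with $\ell_I>|Q|$ meet $Q^*$. By (5.6), all the additions for $Q$ therefore total at most
$$9KL\lfloor\rho(Q)/R\rfloor+3Le(Q)/R\le v(Q).$$
It follows that $0\le d_I\le v$ and $d_I\ge d_{I_1}+d_{I_2}$ in every coordinate. So the $w_I$ satisfy (5.5), and $w_\Omega=0$. Their entries are $O(n)$, and it remains to count digits.

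The open cells of size $\ell_I$, and those on the levels in Lemma 5.1(i), number $O(K\log R)$. They need $O(L)$ digits each. Consider the other $O(KL)$ open cells.

If $|Q|<\ell_I$, then $|w_I(Q)|\le y(Q)+3\rho(Q)$. Also $y(Q)\le(K+1)(\rho(Q)+N(Q))$ and $u\ge(1+\rho(Q))/(4R)$. The odd part of $w_I(Q)$ thus has at most
$$O(\log R)+\log^+\frac{N(Q)}{1+\rho(Q)}$$
digits. Lemma 5.2 bounds the total.

If $|Q|>\ell_I$, then $0\le w_I(Q)\le y_I(Q)$. Put $J=I\cap Q^*$ and
$$F_J(t)=1+\#\{j:C_j\text{ large},\ p_j\in J,\ t_j\ge t\}.$$
Lemma 5.1(ii) gives $y_I(Q)\le(K+1)(e_I(Q)+F_J(|Q|))$ and $1+e_I(Q)\ge F_J(R|Q|)$. The number of digits is therefore at most
$$O(\log R)+\log\frac{F_J(|Q|)}{F_J(R|Q|)}.$$
Now $I$ meets at most two cells of size $\ell_I$, and $Q^*$ is a union of cells of that size. So $J$ takes at most three values. For each of them the last term, summed over the levels, telescopes to $O(L\log R)$. There are $O(K)$ open cells on each level, so $w_I$ is short. □

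**Theorem 5.1.** *For $m=1$, every $X$ and $k$, and $0<\varepsilon\le\frac12$, a partition of value at most $(1+\varepsilon)z_4^*$ can be found deterministically in time $n^{O(\varepsilon^{-1}\log(\varepsilon^{-1}\log n))}$, apart from a polynomial in the length of the input.*

**Proof.** For every interval $I\subseteq\Omega$, and every short $w$ supported on cells near its ends, compute a number $f(I,w)$ as follows.

For $I=\{p\}$ it is 0 if $w\preceq-\chi_I$. Otherwise it is 1 if $w\preceq y-\chi_I$ for some short pattern $y$ at $p$, and $\infty$ if there is none. For longer $I$ it is the least $f(I_1,w_1)+f(I_2,w_2)$ over all cuts of $I$ and all $w_1,w_2$ with $w\preceq w_1+w_2$.

The medians $p_j$ are distinct, so Lemma 5.3 gives $f(\Omega,0)\le k$. Tracing back through the computation yields at most $k$ patterns whose sum is $\succeq\chi_\Omega$. A matching then gives the partition. The time taken is $2^{O(KL\log R)}$, as required. □
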